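\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pr}{\mathrm{pr}}

\title{Tracking the Best Partition Privately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private prediction when the best expert depends on the situation as well as on time. There are $M$ specialists, each awake on an arbitrary public subset of $T$ rounds, and an oblivious adversary chooses private losses. A comparator is any collection of $S$ specialists whose awake rounds partition the horizon. We give a polynomial-time $\eps$-differentially private algorithm whose expected regret to every such comparator is
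$O\big(\sqrt{SL\log(MT)}+S\log^3T\log^4(MT)/\eps\big)$,
where $L\le T$ is the comparator's loss. The algorithm knows neither $S$ nor $L$. Privacy therefore costs an additive $\tO(1/\eps)$ per piece, however the candidate pieces overlap, and this is optimal up to logarithmic factors. The known reduction to static regret takes time exponential in $S$, and its privacy term is polynomial in $T$ or superlinear in $S$. The special case of intervals answers both open questions of Asi, Raman and Saha on tracking the best expert. The general case includes decision trees and geometric partitions of a feature space, where even the cumulative losses of the candidates cannot be released accurately. We also obtain regret $\tO(S/\eps)$ for exp-concave losses.
\end{abstract}

\section{Introduction}\label{sec:intro}

In prediction with expert advice, a learner picks one of $N$ experts in each of $T$ rounds and then sees a loss vector $\ell_t\in[0,1]^N$. To \emph{track} the best expert \cite{HW98} is to compete with a comparator that cuts the horizon into a few intervals and uses its own expert on each. Asi, Raman and Saha \cite{ARS25} asked what differential privacy costs in this problem. For stochastic losses with $S$ shifts they obtained regret $\tO(\sqrt{ST}+S/\eps)$, so each interval has a separate additive price of about $1/\eps$. For oblivious adversaries their privacy term was $\tO(ST^{1/3}/\eps^{2/3})$ and their algorithm was inefficient.

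A change of regime, however, need not affect all rounds at once. A treatment may stop working in one region, or demand may move for one kind of product in one season. The rounds on which an expert is best then form a region of a feature space, interleaved in time with many other regions. If $\mathcal G$ is a family of candidate sets of rounds and $J_t$ is the learner's choice, the corresponding regret is
\[
\sum_{t=1}^T\ell_t(J_t)\;-\min_{\substack{g_1,\dots,g_S\in\mathcal G\\ \text{partitioning }[T]}}\ \sum_{k=1}^S\ \min_{j\in[N]}\sum_{t\in g_k}\ell_t(j).
\]
Without privacy the shape of the pieces is irrelevant: the theory of specialists \cite{FSSW97} gives regret $O(\sqrt{ST\log(N|\mathcal G|)})$ for every $\mathcal G$.

With privacy, shape appears to matter a great deal. Every interval splits into $O(\log T)$ dyadic intervals, and each round lies in only $O(\log T)$ of these, so one can afford a private computation for each. General families have no such decomposition. For halfplanes, privately releasing the sum over each region already requires error of order $T^{1/4}$ \cite{MN12}. Selecting the $S$ pieces one at a time avoids releasing these sums, but composition over the selections then multiplies the cost of each piece by $\sqrt S$ or $S$.

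We show that shape is nevertheless irrelevant. The price of about $1/\eps$ per piece holds for every family, against oblivious adversaries, and under pure differential privacy.

\subsection{Our Contributions}

We work with $M$ specialists; in the example above, a specialist is a pair $(g,j)\in\mathcal G\times[N]$. The set of awake specialists is public and is revealed online. As in \cite{ARS25}, privacy protects the entire loss vector of any one round.

\paragraph{Near-optimal regret for arbitrary partitions.}
Our main result, Theorem~\ref{thm:main}, is an $\eps$-differentially private algorithm that runs in time $\operatorname{poly}(M,T)$ and has expected regret
\[
O\left(\sqrt{SL\log(MT)}+\frac{S\log^3T\,\log^4(MT)}{\eps}\right)
\]
to every partition into $S$ specialists with total loss $L$. The first term does not depend on $\eps$, and the second is necessary up to logarithmic factors even when $L=0$. Table~\ref{tab} compares this with the reduction of \cite{ARS25}, which treats each comparator as a meta-expert. Both bounds obtained from that reduction are trivial once $S\ge(\eps T)^{2/3}$. Ours is sublinear until $S$ is within logarithmic factors of $\eps T$, where learning becomes impossible.

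\paragraph{Many selections at a polylogarithmic privacy cost.}
The main tool is a \emph{booster}, which improves a given predictor by betting on specialists that have been beating it. It may select polynomially many specialists, but each round pays for only $O(\log T)$ selections. There are two difficulties. First, we learn only later which past rounds many selections will want to use. We ration these rounds by exponentially growing prices. Second, the selected specialists may all wake up on the same future round, where we cannot monitor them all. We drop every bet involved in such a collision. Collisions are much rarer than bets, so a union bound over all possible sets of collision times shows that a constant fraction of the bets still win.

\paragraph{Other losses and benchmarks.}
The same booster gives regret $\tO(S/\eps)$ for exp-concave losses (Theorem~\ref{thm:exp}). It also bounds the regret to each specialist separately (Theorem~\ref{thm:group}), although there we do not reach an additive $\tO(1/\eps)$ cost.

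\begin{table}[t]
\centering
\caption{Regret to the best partition into $S$ of $M$ specialists under an oblivious adversary, without logarithmic factors in $M$, $T$ and $1/\delta$.}\label{tab}
\vspace{5pt}
\begin{tabular}{llll}
\toprule
 & Regret & Privacy & Time\\
\midrule
Reduction of \cite{ARS25} with \cite{AKLT24} & $\sqrt{ST}+ST^{1/3}/\eps^{2/3}$ & $(\eps,\delta)$ & $M^{O(S)}\operatorname{poly}(T)$\\
Reduction of \cite{ARS25} with \cite{AFKKST26} & $S^2\sqrt T+S^5/\eps$ & $\eps$ & $M^{O(S)}\operatorname{poly}(T)$\\
Theorem~\ref{thm:main} & $\sqrt{ST}+S/\eps$ & $\eps$ & $\operatorname{poly}(M,T)$\\
\midrule
Lower bound ($S\le\eps T$) & $\sqrt{ST}+S/\eps$ & $(\eps,\delta)$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\noindent\textbf{Private Prediction with Expert Advice.}
Agarwal and Singh \cite{AS17} obtained an additive privacy cost that is polynomial in $N$. Lazy algorithms reduced it to $\tO(T^{1/3}/\eps^{2/3})$ for large $N$ \cite{AFKT23,AKLT24}, and Li and Ye \cite{LY26} proved the small-loss bound $\tO(\sqrt{L/\eps}+1/\eps)$. Recently, Asi, Feldman, Kale, Koren, Singhal and Talwar \cite{AFKKST26} achieved static regret $\tO(\sqrt T+1/\eps)$. Their work is the closest to ours in technique. In particular, the idea of placing a hedged bet on an expert when its lead over a baseline crosses a random, geometrically distributed level is due to them. Their privacy analysis rests on selecting only polylogarithmically many experts in total, whereas our learner may need at least $S$ specialists.

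Private dynamic regret was introduced in \cite{ARS25}. We consider oblivious adversaries because, with many experts, pure privacy forces linear regret against adaptive ones \cite{AFKT23}.\footnote{We do not compare with the $\tO(\sqrt{ST}/\eps)$ bound stated for adaptive adversaries in \cite{ARS25}. That algorithm adds Laplace noise of scale $1/\eps$ to each coordinate of a vector with $\ell_1$-sensitivity $N$, which gives $N\eps$-differential privacy.}

\medskip
\noindent\textbf{Individual Privacy Accounting.}
Charging a record only for the selections it takes part in goes back to private set cover \cite{GLMRT10}. Sparse vector algorithms of this kind appear in \cite{KMS21,CL23} under approximate privacy, and \cite{GKKMS24} obtains related pure guarantees by subsampling. We need a pure version for signed queries with public supports, and include a proof.

\medskip
\noindent\textbf{Non-private Specialists and Boosting.}
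Specialists, or sleeping experts \cite{FSSW97}, are a standard route to interval regret, tracking and tree comparators \cite{LS15}, and to guarantees for overlapping groups \cite{BL20}. Our prices are those of online admission control \cite{AAP93}. Stacking learners so that each improves the previous one is familiar from online boosting \cite{BHKL15} and memory-bounded prediction \cite{PZ23}. The logarithmic scores of Section~\ref{sec:main} come from the Prod algorithm \cite{CMS07}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $T\ge2$, $\eps\in(0,1]$, $\log$ is the natural logarithm, $x_+=\max\{x,0\}$, and $e_i$ is the $i$th unit vector. We fix
\[
B=\lfloor\log_2T\rfloor+1,\qquad H=\lceil\log_2(MT)\rceil+1,\qquad D=20B,\qquad P=384DH.
\]

\subsection{Prediction with Specialists}

An oblivious adversary fixes nonempty awake sets $A_t\subseteq[M]$ and losses $\ell_t\in[0,1]^{A_t}$ for $t\in[T]$. In round $t$ the learner sees $A_t$, chooses a distribution $p_t$ on $A_t$, plays $J_t\sim p_t$, and then sees $\ell_t$. We write $L(p)=\sum_t\langle p_t,\ell_t\rangle$.

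\begin{definition}[Packings and Tilings]
A vector $w\in\mathbb R_{\ge0}^M$ is a \emph{packing} if $\sum_{i\in A_t}w_i\le1$ for every $t$, and a \emph{tiling} if equality holds for every $t$. Its size is $|w|=\sum_iw_i$ and its loss is $L(w)=\sum_t\sum_{i\in A_t}w_i\ell_t(i)$.
\end{definition}

A partition into $S$ specialists is a $\{0,1\}$-valued tiling of size $S$. Every tiling has $|w|\ge1$.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy \cite{DR14}]
An algorithm is $(\eps,\delta)$-differentially private if, for all awake sets $A_{1:T}$, all loss sequences $\ell,\ell'$ that differ in one round, and all sets $O$ of output sequences, $\Pr_\ell[O]\le e^\eps\Pr_{\ell'}[O]+\delta$. We omit $\delta$ when it is zero.
\end{definition}

We use the basic and advanced composition theorems \cite{DR14} and two mechanisms.

\paragraph{Tree counters.}
Given a stream $x_1,\dots,x_T$, a counter of scale $\lambda$ \cite{DNPR10,CSS11} releases the sum over each dyadic interval in $[T]$, with independent $\mathsf{Laplace}(\lambda)$ noise, when that interval ends. Each entry affects at most $B$ releases, and each prefix is a disjoint union of at most $B$ dyadic intervals. As in \cite{AS17}, we pad with fresh noise so that the error of every prefix sum has the same law, that of a sum $Z$ of $B$ independent $\mathsf{Laplace}(\lambda)$ variables. The errors depend only on the noise. Since $\E e^{Z/(2\lambda)}=(4/3)^B$, we have
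\begin{equation}\label{eq:tree}
\E Z=0,\qquad \E|Z|\le B\lambda,\qquad \Pr\big[|Z|>2\lambda(B+\log(2/\beta))\big]\le\beta .
\end{equation}

\paragraph{Sparse vector with individual charging.}
Consider $Q$ consecutive \emph{slots}. Based on earlier answers, an analyst either skips slot $k$ or asks a query $f_k$ with a declared support $W_k\subseteq[T]$. The query depends only on $(\ell_r)_{r\in W_k}$, and changes by at most $3$ when one loss vector changes. Each answer is yes or no. The \emph{load} $c_r$ of round $r$ is the number of queries so far that were answered yes and had $r$ in their support. The analyst may ask a query only if $c_r<B$ for all $r\in W_k$. The total number of yes answers is unrestricted.

\begin{lemma}\label{lem:svt}
For $\gamma\in(0,1]$ and $\beta\in(0,1/2]$ there is a $\gamma$-differentially private mechanism with the following property. It draws all its randomness in advance, including numbers $\nu_1,\dots,\nu_Q$. On an event of probability at least $1-\beta$ that depends only on this randomness, a query asked in slot $k$ is answered yes if and only if $f_k\ge\nu_k$, and
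\[
\max_k|\nu_k|\le\frac{9B}{\gamma}\log\frac{2TB(Q+1)}{\beta}\,\log\frac{4Q}{\beta}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:svt}.

\section{A Private Booster for Specialists}\label{sec:boost}

The booster receives a base distribution $b_t$ on $A_t$ in each round and outputs a modified distribution $p_t$. It accesses $\ell_t$ only through \emph{scores} $z_t(i)\in[-2,1]$. These are a fixed function of $(b_t,\ell_t)$ and vanish for $i\notin A_t$. One should think of $z_t(i)$ as the advantage of specialist $i$ over the base. Write
\[
z_i(s,t)=\sum_{r=s}^tz_r(i),\qquad W_i(s,t)=\{r\in[s,t]:i\in A_r\},\qquad z(w)=\sum_iw_iz_i(1,T).
\]

A \emph{ticket} is a triple $v=(i,s,j)\in[M]\times[T]\times[H]$, and $i_v$ denotes its specialist. The ticket proposes a bet on $i$ once the score of $i$ since round $s$ reaches $jR$, where $R$ is a scale parameter. It is enabled with probability $q_v=2^{j-H}$. Testing it in round $t$ uses the data in $W_i(s,t)$. We give round $r$ the price $2^{c_r}$ and call the ticket \emph{affordable} if, at the current loads,
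\begin{equation}\label{eq:afford}
\sum_{r\in W_i(s,t)}2^{c_r}\le T.
\end{equation}
This condition is public and implies $c_r<B$ on $W_i(s,t)$. Each pair of a round and a ticket gets one slot, so $Q=MT^2H$.

For a privacy parameter $\gamma\le1$, set $\lambda=12DB/\gamma$. Let $\alpha$ be the larger of $2\lambda(B+\log(4TQ))$ and the bound of Lemma~\ref{lem:svt} with parameters $\gamma/2$ and $1/(2T)$. Then
\begin{equation}\label{eq:alpha}
D\le\alpha=O\big(\log T\,\log^2(MT)/\gamma\big).
\end{equation}

\begin{algorithm}[t]
\caption{Private Booster}\label{alg:boost}
\begin{algorithmic}[1]
\REQUIRE Privacy parameter $\gamma$, scale $R\ge200\alpha$, rate $\kappa=200/R$
\STATE Start the mechanism of Lemma~\ref{lem:svt} with parameters $\gamma/2$ and $1/(2T)$
\STATE For each ticket $v$, independently draw $\chi_v\sim\mathsf{Bernoulli}(q_v)$ and start two independent counters of scale $\lambda$, with outputs $\hat X_{v,t}$ and $\check X_{v,t}$. No ticket is active
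\FOR{$t=1$ to $T$}
\STATE Receive $A_t$ and $b_t$. Let $V_t$ be the set of active tickets $v$ with $i_v\in A_t$
\IF{$|V_t|>D$}
\STATE Declare round $t$ \emph{crowded}, deactivate every ticket in $V_t$, and set $V_t=\emptyset$
\ENDIF
\STATE Output $p_t=b_t+\frac1D\sum_{v\in V_t}\theta_{v,t}(e_{i_v}-b_t)$, where $\theta_{v,t}=1/(1+e^{-\kappa\hat X_{v,t-1}})$
\STATE Receive $\ell_t$. Append $z_t(i_v)\mathbf 1\{v\in V_t\}$ to both counters of each ticket $v$
\STATE Deactivate every active $v$ with $\check X_{v,t}\ge R/2$; we say that $v$ \emph{wins}
\FOR{each ticket $v=(i,s,j)$, in a fixed order}
\IF{$\chi_v=1$, $s\le t$, $v$ has never been admitted, and $v$ is affordable}
\STATE Ask the query $z_i(s,t)-jR$ with support $W_i(s,t)$
\STATE If the answer is yes, \emph{admit} $v$ and make it active
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:boost} gives the details. Its output $p_t$ is a distribution on $A_t$ because $|V_t|\le D$. We measure its performance by the \emph{profit}
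\begin{equation}\label{eq:profit}
\Gamma=\frac1D\sum_{t=1}^T\sum_{v\in V_t}\frac1\kappa\log\Big(1+\theta_{v,t}\big(e^{\kappa z_t(i_v)}-1\big)\Big).
\end{equation}
In each application, $\Gamma$ will be a lower bound on the improvement over the base.

\begin{theorem}[Booster]\label{thm:boost}
Fix the awake sets and the base distributions. Algorithm~\ref{alg:boost} is $\gamma$-differentially private, and for every loss sequence and every packing $w$,
\[
\E\,\Gamma\ \ge\ \frac1P\Big(z(w)-400HR\max\{1,|w|\}\Big).
\]
\end{theorem}

Let $X_{v,t}$ be the true prefix sum that $\hat X_{v,t}$ and $\check X_{v,t}$ estimate. Let $\mathcal E$ be the intersection of the event in Lemma~\ref{lem:svt} with the event that $|\check X_{v,t}-X_{v,t}|\le\alpha$ for all $v,t$. By \eqref{eq:tree}, $\Pr[\mathcal E]\ge1-1/T$. This event depends only on the randomness of the sparse vector mechanism and of the counters $\check X$. \emph{In the next three lemmas we fix that randomness to any value in $\mathcal E$.} The coins $\chi_v$ and the noise of the counters $\hat X$ remain random.

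Let $m$ be the number of admitted tickets and $n$ the number that win. The first lemma shows that the prices cannot shut out a good packing unless many tickets are admitted.

\begin{lemma}\label{lem:many}
For every packing $w$ and every value of the coins, $m\ge\dfrac{z(w)}{4HR}-\dfrac{|w|+1}{2}$.
\end{lemma}

The second is the central step. It shows that a constant fraction of the admitted tickets win, in spite of the crowded rounds.

\begin{lemma}\label{lem:win}
$\E\,m\le16\,\E\,n+40$.
\end{lemma}

The third shows that a win is worth much more than a bet costs.

\begin{lemma}\label{lem:bet}
$\E\,\Gamma\ge\dfrac RD\left(\dfrac{\E\,n}{3}-\dfrac{\E\,m}{96}\right)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
We start with privacy. Admissions do not depend on the counters. For every value of the coins, the answers to the queries are therefore $(\gamma/2)$-differentially private by Lemma~\ref{lem:svt}. Now fix these answers and the values of all noisy dyadic sums. This fixes every $V_t$, since $V_t$ is determined by the answers and the earlier releases. Changing $\ell_r$ changes one entry, by at most $3$, in each of at most $2D$ streams. The joint density of the releases is a product of conditional Laplace densities, so it changes by a factor of at most $e^{6DB/\lambda}=e^{\gamma/2}$. The distributions $p_t$ are obtained by post-processing.

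We turn to utility. On $\mathcal E$, the three lemmas bound the conditional expectation of $\Gamma$ from below by
\[
\frac RD\left(\frac{\E\,m-40}{48}-\frac{\E\,m}{96}\right)=\frac{R}{96D}(\E\,m-80)\ \ge\ \frac1P\Big(z(w)-HR\,(2|w|+322)\Big).
\]
The right side is at most $T$, and $\Gamma\ge-2T$ always. Removing the conditioning thus costs at most $3$. Since $R\ge200D$, we have $3\le6HR/P$, and the theorem follows.
\end{proof}

We now prove the lemmas. By the choice of $\mathcal E$, the query in slot $k$ is answered yes exactly when it is at least $\nu_k$, a fixed number in $[-\alpha,\alpha]$.

\begin{proof}[Proof of Lemma~\ref{lem:many}]
The total price $\sum_r2^{c_r}$ starts at $T$. An admission doubles the prices on an affordable support, so it adds at most $T$. The final total price is therefore at most $T(m+1)$.

For each specialist $i$, cut $[T]$ greedily into segments: a segment that starts at $s$ ends at the first $t$ with $z_i(s,t)\ge HR+\alpha$. Let $k_i$ be the number of completed segments. Each of them, and the unfinished remainder, has score at most $HR+\alpha+1\le2HR$. Hence $k_i\ge z_i(1,T)/(2HR)-1$.

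Consider a completed segment $[s,t]$. The ticket $(i,s,H)$ is always enabled. Either it is admitted by the end of round $t$, or it is unaffordable in its slot of round $t$. Give the segment weight $w_i$. This is at most $1$, because $i$ is awake at some time. Different segments have different tickets, so segments of the first kind have total weight at most $m$.

For a segment of the second kind, the final price of $W_i(s,t)$ exceeds $T$. The segments of one specialist are disjoint, so at the final loads these segments have total weight at most
\[
\frac1T\sum_r2^{c_r}\sum_{i\in A_r}w_i\le m+1.
\]
Thus $2m+1\ge\sum_iw_ik_i\ge z(w)/(2HR)-|w|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:win}]
Say that $v=(i,s,j)$ is \emph{called} in the first of its slots $k$, in a round $t\ge s$, at which it is affordable and $z_i(s,t)-jR\ge\nu_k$. This definition ignores $\chi_v$. A ticket is admitted exactly when it is called and $\chi_v=1$. The loads at any slot depend only on the coins of tickets called earlier. We may therefore draw each coin at the moment its ticket is called.

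\emph{Step 1: consecutive levels.} Loads and supports only grow. So if $(i,s,j)$ is affordable in round $t$, then every ticket $(i,s,\cdot)$ was affordable throughout rounds $s,\dots,t-1$. If $(i,s,j)$ is called in round $t$, it follows that $z_i(s,t-1)<jR+\alpha$. Scores are at most $1\le\alpha$, so
\begin{equation}\label{eq:call}
jR-\alpha\le z_i(s,t)\le jR+2\alpha .
\end{equation}
Now suppose that $(i,s,j+1)$ is called in round $t'$. Then $z_i(s,t'-1)\ge(j+1)R-2\alpha\ge jR+\alpha$. Hence $(i,s,j)$ was called in some round $t<t'$, and \eqref{eq:call} gives
\begin{equation}\label{eq:rise}
z_i(t+1,t')\ge R-3\alpha\ge3R/4 .
\end{equation}

\emph{Step 2: a fixed set of obstacles.} Fix $C\subseteq[T]$. A ticket $(i,s,j)$ that is called in round $t$ is
\begin{itemize}
\item \emph{$C$-clear} if $W_i(s,t)\cap C=\emptyset$;
\item \emph{$C$-promising} if some $t'>t$ satisfies $z_i(t+1,t')\ge3R/4$ and $W_i(t+1,t')\cap C=\emptyset$.
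\end{itemize}
The scores and awake sets are fixed, so both properties are determined before the ticket's coin is drawn. Let $q_\cl(C)$ and $n_\cl(C)$ be the sums of $q_v$ and of $\chi_v$ over the $C$-clear tickets. Define $q_\pr(C)$ and $n_\pr(C)$ likewise for the $C$-promising tickets.

If $(i,s,j+1)$ is $C$-clear, then $(i,s,j)$ is $C$-promising by \eqref{eq:rise}, and its probability $q_v$ is half as large. The tickets with $j=1$ have total probability $MT\,2^{1-H}\le1$. Therefore
\begin{equation}\label{eq:shift}
q_\cl(C)\le1+2q_\pr(C).
\end{equation}
A $\mathsf{Bernoulli}(q)$ coin satisfies $\E e^{\chi-2q}\le1$ and $\E e^{q/2-\chi}\le1$. Applying these inequalities slot by slot gives
\begin{equation}\label{eq:mgf}
\E\,e^{n_\cl(C)-2q_\cl(C)}\le1,\qquad \E\,e^{q_\pr(C)/2-n_\pr(C)}\le1 .
\end{equation}

\emph{Step 3: all sets of obstacles at once.} Define
\[
\xi=\log\sum_{C\subseteq[T]}T^{-|C|}\Big(e^{n_\cl(C)-2q_\cl(C)}+e^{q_\pr(C)/2-n_\pr(C)}\Big).
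\]
Since $\sum_CT^{-|C|}=(1+1/T)^T\le e$, Jensen's inequality and \eqref{eq:mgf} give $\E\,\xi\le\log(2e)<2$. For every $C$, both exponents are at most $\xi+|C|\log T\le\xi+B|C|$. Together with \eqref{eq:shift}, this yields
\[
n_\cl(C)\le2+4q_\pr(C)+\xi+B|C|\le2+8n_\pr(C)+9\xi+9B|C|.
\]
An admitted ticket that is not $C$-clear increases the load of a round in $C$. Loads never exceed $B$, so there are at most $B|C|$ such tickets. Thus, simultaneously for all $C$,
\begin{equation}\label{eq:all}
m\le2+8n_\pr(C)+9\xi+10B|C| .
\end{equation}

\emph{Step 4: the crowded rounds.} Apply \eqref{eq:all} to the set $C$ of crowded rounds. Each crowded round deactivates more than $D$ tickets, and a ticket is admitted at most once. So $10B|C|\le10Bm/D=m/2$.

Let $v$ be an admitted $C$-promising ticket, called in round $t$, with witness $t'$. No crowded round in $(t,t']$ can deactivate it. If it has not won earlier, then $X_{v,t'}=z_{i_v}(t+1,t')\ge3R/4$, so it wins in round $t'$. Hence $n_\pr(C)\le n$, and $m\le4+16n+18\xi$. Taking expectations completes the proof.
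\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
Fix the coins as well. The counters $\hat X$ affect neither admissions nor deactivations, so $m$, $n$, and all $V_t$ and $X_{v,t}$ are now fixed. Let $\Phi(x)=\kappa^{-1}\log(1+e^{\kappa x})$. For $\theta=1/(1+e^{-\kappa x})$ we have the identity
\[
\Phi(x+z)-\Phi(x)=\kappa^{-1}\log\big(1+\theta(e^{\kappa z}-1)\big).
\]
Put $\bar\Phi(x)=\E\,\Phi(x+Z)$, where $Z$ has the common law of the counter errors. By the identity at $x=\hat X_{v,t-1}$, the $(t,v)$ summand of \eqref{eq:profit} has expectation $\bar\Phi(X_{v,t})-\bar\Phi(X_{v,t-1})$. When $v\notin V_t$ this difference is zero. The sum over $t$ telescopes, so
\[
\E\,\Gamma=\frac1D\sum_{v\text{ admitted}}\big(\bar\Phi(X_{v,T})-\bar\Phi(0)\big).
\]
The function $\Phi$ is convex and $1$-Lipschitz. Hence $\bar\Phi(x)\ge\Phi(x)\ge x_+$, and $\bar\Phi(0)\le\kappa^{-1}+\alpha\le R/100$. A winning ticket has $X_{v,T}\ge R/2-\alpha\ge R/3$. Averaging over the coins gives the claim.
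\end{proof}

\section{Near-Optimal Regret for Oblivious Adversaries}\label{sec:main}

Our learner is a stack of boosters, each using the output of the previous one as its base. A booster at the right scale removes a $1/\operatorname{polylog}(M,T)$ fraction of the excess regret, so polylogarithmically many suffice. We order the scales from large to small, because a booster can do harm only in proportion to its scale. A booster with rate $\kappa$ uses the scores
\begin{equation}\label{eq:score}
z_t(i)=\kappa^{-1}\log\big(1+\kappa y_t(i)\big),\qquad y_t(i)=\langle b_t,\ell_t\rangle-\ell_t(i),\qquad i\in A_t .
\end{equation}
Since $\kappa\le1/\alpha\le1/2$, we have $y_t(i)-\kappa y_t(i)^2\le z_t(i)\le y_t(i)$. In particular $z_t(i)\in[-2,1]$.

\begin{algorithm}[ht]
\caption{Private Learner for Specialists}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Privacy parameter $\eps$
\STATE Set $K=3P(B+1)$ and $\gamma=\eps/K$. With the corresponding $\alpha$, set $R_h=2^h\cdot200\alpha$
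\STATE Create $K$ independent boosters with privacy parameter $\gamma$ and scores \eqref{eq:score}: the first $3P$ at scale $R_B$, the next $3P$ at scale $R_{B-1}$, and so on down to $R_0$
\FOR{$t=1$ to $T$}
\STATE Receive $A_t$, and let $p^0_t$ be uniform on $A_t$
\STATE For $k=1,\dots,K$, give $p^{k-1}_t$ to booster $k$ as its base and obtain $p^k_t$
\STATE Play $J_t\sim p^K_t$, and pass $\ell_t$ to every booster
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret to Every Tiling]\label{thm:main}
Algorithm~\ref{alg:main} is $\eps$-differentially private and runs in time $\operatorname{poly}(M,T)$. For every oblivious adversary and every tiling $w$,
\[
\E\sum_{t=1}^T\ell_t(J_t)-L(w)=O\left(\sqrt{|w|\,L(w)\log(MT)}+\frac{|w|\log^3T\,\log^4(MT)}{\eps}\right).
\]
\end{theorem}

\begin{proof}
No booster affects those before it. For the analysis we may therefore run them one after another, each for all $T$ rounds. Privacy follows from Theorem~\ref{thm:boost} and basic composition. Each booster has $Q$ slots, and each slot takes $O(T)$ arithmetic operations.

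For utility, consider a booster at scale $R$ with base $b$ and output $p$. The whole sequence $b$ is independent of this booster's randomness, so Theorem~\ref{thm:boost} applies conditionally on $b$. By \eqref{eq:score} and $\log(1+x)\le x$,
\begin{equation}\label{eq:gain}
\Gamma\le\frac1D\sum_t\sum_{v\in V_t}\theta_{v,t}\,y_t(i_v)=L(b)-L(p).
\end{equation}
Since $y_t(i)^2\le\langle b_t,\ell_t\rangle+\ell_t(i)$ and $w$ is a tiling,
\[
z(w)\ge L(b)-L(w)-\kappa\big(L(b)+L(w)\big)=(1-\kappa)\big(L(b)-L(w)\big)-2\kappa L(w).
\]
Let $\Delta_k=\E L(p^k)-L(w)$. If booster $k$ has scale $R$, then Theorem~\ref{thm:boost}, applied to $w$ and to the zero packing, gives
\begin{align}
\Delta_k&\le\Delta_{k-1}-\frac1P\Big((1-\kappa)\Delta_{k-1}-\frac{400L(w)}{R}-400HR|w|\Big),\label{eq:progress}\\
\Delta_k&\le\Delta_{k-1}+\frac{400HR}{P}.\label{eq:harm}
\end{align}

Let $R^\star=\sqrt{L(w)/(H|w|)}$, and let $h^\star$ be the least $h\ge0$ with $R_h\ge R^\star$. We have $h^\star\le B$ because $R_B\ge T$. Put $U_h=1600HR_h|w|$. At a scale $h\ge h^\star$ we have $L(w)/R_h\le HR_h|w|$, so \eqref{eq:progress} implies
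\[
(\Delta_k-U_h)_+\le\Big(1-\frac1{2P}\Big)(\Delta_{k-1}-U_h)_+ .
\]
The $3P$ boosters at this scale multiply $(\Delta-U_h)_+$ by at most $e^{-3/2}<1/4$. If $\Delta\le4U_h$ before them, then $\Delta\le2U_h=4U_{h-1}$ after them. Initially $\Delta_0\le T\le4U_B$. By induction, $\Delta\le2U_{h^\star}$ after scale $h^\star$.

By \eqref{eq:harm}, the remaining boosters add at most $\sum_{h<h^\star}1200HR_h\le1200HR_{h^\star}$. Therefore
\[
\Delta_K\le4400H|w|R_{h^\star}\le4400H|w|\,(2R^\star+200\alpha).
\]
Finally, $H|w|R^\star=\sqrt{H|w|L(w)}$. Also $K=O(B^2H)$, so \eqref{eq:alpha} gives $\alpha=O(\log^3T\log^3(MT)/\eps)$.
\end{proof}

We now return to the problem of Section~\ref{sec:intro}. Suppose that there are $N$ experts, that a public feature $x_t\in\mathcal X$ arrives before round $t$, and that $\mathcal G$ is a finite family of regions covering $[T]\times\mathcal X$. Let the specialist $(g,j)$ be awake when $(t,x_t)\in g$, and let it play expert $j$. Theorem~\ref{thm:main} then gives the following.

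\begin{corollary}[Piecewise Comparators]\label{cor:regions}
There is an $\eps$-differentially private algorithm, with running time $\operatorname{poly}(N,|\mathcal G|,T)$, whose expected regret to every rule that partitions the rounds into $S$ regions of $\mathcal G$ and uses one expert per region is
\[
O\left(\sqrt{ST\log(N|\mathcal G|T)}+\frac{S\log^3T\,\log^4(N|\mathcal G|T)}{\eps}\right).
\]
\end{corollary}

Here are three instances.
\begin{itemize}
\item \emph{Tracking.} For intervals, $|\mathcal G|\le T^2$. The dynamic regret with $S\ge1$ switches is $O(\sqrt{ST\log(NT)})+\tO(S/\eps)$, in polynomial time. This matches the lower bound of \cite{ARS25} up to logarithmic factors and answers both questions left open there.
\item \emph{Polygonal maps.} Suppose that $x_t$ lies in a $G\times G$ grid, and that a region is a time interval times an intersection of $O(1)$ halfplanes. Then $|\mathcal G|=\operatorname{poly}(G,T)$. The privacy cost per region is polylogarithmic, although the regions' cumulative losses cannot be released with polylogarithmic error.
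\item \emph{Decision trees.} If $x_t\in[G]^d$, the leaves of a tree that splits on time and on coordinates are boxes, whatever its depth. Here $\log|\mathcal G|=O(d\log G+\log T)$. The privacy cost is linear in the number of leaves and polynomial in $d$, although the running time is exponential in $d$.
\end{itemize}

\paragraph{Lower bound.}
The block argument of \cite{ARS25} shows that both terms are needed. Split the horizon into $S$ blocks, each with two specialists of its own. Independent random losses force regret $\Omega(\sqrt{ST})$ even without privacy \cite{CL06}.

For the second term, let $\delta\le\eps/10$ and $k=\min\{\lfloor T/S\rfloor,\lfloor1/\eps\rfloor\}$. In each block, pick one specialist uniformly at random and give it loss $1$ on the first $k$ rounds. All other losses are zero, so some tiling of size $S$ has zero loss. Fix one of these $k$ rounds and the choices in the other blocks. Let $a,a'$ be the learner's expected losses in that round under the two choices for its block. Group privacy gives $1-a\le ea'+ek\delta$, so $a+a'\ge1/4$. The expected regret of any $(\eps,\delta)$-differentially private learner is thus at least $Sk/8=\Omega(\min\{T,S/\eps\})$.

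\section{Other Losses and Benchmarks}\label{sec:ext}

\subsection{Upper Bounds for Exp-Concave Losses}

Suppose that each awake specialist announces a public point $a_{t,i}$ in a convex set, and that the learner plays a point $a_t$ of this set. The private loss $f_t$ takes values in $[0,1]$, and $e^{-\kappa_0f_t}$ is concave for a known $\kappa_0>0$. Squared loss on $[0,1]$ is an example. Define $L(w)$ using $\ell_t(i)=f_t(a_{t,i})$.

\begin{theorem}[Fast Rates]\label{thm:exp}
There is a polynomial-time $\eps$-differentially private algorithm such that, for every oblivious adversary and every tiling $w$,
\[
\E\sum_{t=1}^Tf_t(a_t)-L(w)=O\left(|w|\Big(\frac{\log(MT)}{\kappa_0}+\frac{\log^3T\,\log^4(MT)}{\eps}\Big)\right).
\]
\end{theorem}

\begin{proof}
Stack $K=PB$ boosters with $\gamma=\eps/K$ and the single scale $R=200\max\{\alpha,1/\kappa_0\}$, so that $\kappa\le\kappa_0$. Let
\[
\mix_t(p)=-\kappa^{-1}\log\sum_{i\in A_t}p(i)e^{-\kappa\ell_t(i)}\in[0,1].
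\]
Use the scores $z_t(i)=\mix_t(b_t)-\ell_t(i)$ for $i\in A_t$, and play $a_t=\sum_ip_t^K(i)a_{t,i}$. Privacy follows as before. Since $e^{-\kappa f_t}$ is concave, $f_t(a_t)\le\mix_t(p^K_t)$. For each booster,
\[
\mix_t(b_t)-\mix_t(p_t)=\frac1\kappa\log\Big(1+\frac1D\sum_{v\in V_t}\theta_{v,t}\big(e^{\kappa z_t(i_v)}-1\big)\Big).
\]
The logarithm is concave and $|V_t|\le D$, so these differences sum to at least $\Gamma$. Also $z(w)=\sum_t\mix_t(b_t)-L(w)$. Put $\Delta_k=\E\sum_t\mix_t(p^k_t)-L(w)$ and $U=400HR|w|$. Theorem~\ref{thm:boost} gives $\Delta_k-U\le(1-1/P)(\Delta_{k-1}-U)$. Hence $\Delta_K\le U+Te^{-B}\le U+1$, and \eqref{eq:alpha} finishes the proof.
\end{proof}

\subsection{Upper Bounds for Each Specialist}

A more demanding benchmark asks for small regret to every specialist on its own rounds. Let $\Reg_i(p)=\sum_{t:\,i\in A_t}(\langle p_t,\ell_t\rangle-\ell_t(i))$. The total loss can fall by at most $T$ along a stack, so a typical layer leaves little for any specialist to gain. This is an online form of the potential argument used in multi-group learning \cite{TH22}.

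\begin{theorem}[Regret to Each Specialist]\label{thm:group}
Against oblivious adversaries, there is a polynomial-time $\eps$-differentially private algorithm with $\E\max_i\Reg_i=\tO(\sqrt{T/\eps})$. For $\delta\in(0,1/2]$, there is an $(\eps,\delta)$-differentially private one with
\[
\E\max_i\Reg_i=O\big(\sqrt{T\log(MT)}\big)+\tO\big(T^{1/3}/\eps^{2/3}\big).
\]
\end{theorem}

\begin{proof}
Both claims are trivial if $\eps T<1$. Otherwise, stack $K$ boosters with scores \eqref{eq:score} and scale $R=\max\{200\alpha,\sqrt{T/H}\}$, and play $\bar p=\frac1K\sum_{k=0}^{K-1}p^k$. Each $e_i$ is a packing, and $z(e_i)\ge\Reg_i(b)-\kappa T$. Conditionally on the base, apply Theorem~\ref{thm:boost} to the maximizing $i$. With \eqref{eq:gain}, this gives
\[
\E\max_i\Reg_i(p^{k-1})\le P\,\E\big[L(p^{k-1})-L(p^k)\big]+200T/R+400HR .
\]
Averaging over $k$, we get $\E\max_i\Reg_i(\bar p)\le PT/K+O(\sqrt{HT}+H\alpha)$. For pure privacy take $K=\lceil\sqrt{\eps T}\rceil$ and $\gamma=\eps/K$. For approximate privacy take $K=\lceil(\eps T)^{2/3}\rceil$ and $\gamma=\eps/\sqrt{8K\log(1/\delta)}$, and use advanced composition.
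\end{proof}

\section{Discussion}

We have determined, up to logarithmic factors, the private minimax regret against partitions drawn from an arbitrary family of specialists. We made no attempt to optimize the logarithms in the privacy term. Two larger questions remain.

\medskip
\noindent\textbf{Additive cost for each specialist.}
We were not able to replace the privacy terms in Theorem~\ref{thm:group} by $\tO(1/\eps)$. A bet that helps one specialist can hurt another, so the largest individual regret need not contract along the stack.

\medskip
\noindent\textbf{Private awake sets.}
Our prices, and the proof of Lemma~\ref{lem:svt}, use the fact that awake sets are public. We do not know whether the cost remains linear in $S$ when the features must be protected as well.

\appendix

\section{Proof of Lemma~\ref{lem:svt}}\label{app:svt}

The usual analysis of the sparse vector technique hides the no answers by shifting a shared threshold. That would charge each round for every yes answer. Instead, we give each round a small chance of blocking the queries that use it. Any run of no answers then has an explanation that does not involve that round's data.

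\paragraph{The mechanism.}
Set
\[
\zeta=\frac{\beta}{2TB},\qquad \eta=\frac{\gamma}{9B\log((Q+1)/\zeta)}.
\]
For each $r\in[T]$ and $0\le c<B$, draw a \emph{gate} $G_{r,c}$. With probability $1-\zeta$ it equals $1$, and otherwise it is uniform on $[Q+1]$. For each slot draw a standard exponential variable $E_k$, and put $\nu_k=\eta^{-1}\log E_k$. All draws are independent. A query in slot $k$ is answered yes if and only if $f_k\ge\nu_k$ and, at the current loads, $k\ge G_{r,c_r}$ for every $r\in W_k$.

\paragraph{Accuracy.}
All gates equal $1$ except with probability at most $TB\zeta=\beta/2$. For $x\ge0$ we have $\Pr[|\log E_k|>x]\le2e^{-x}$. A union bound with $x=\log(4Q/\beta)$ gives the stated bound on $\max_k|\nu_k|$, except with probability $\beta/2$.

\paragraph{Privacy.}
Let $\ell,\ell'$ differ in round $r$, and condition on the gates of all other rounds. Fix a sequence of answers. It determines all queries, supports and loads. We may discard the slots that are blocked by a gate of another round: either they are all answered no, or the sequence has probability zero on both inputs.

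By independence, the probability of the sequence factors as $F\prod_{c=0}^{B-1}F_c$. The factor $F$ accounts for the queries whose support omits $r$, and is the same on both inputs. The factor $F_c$ accounts for the queries whose support contains $r$ and that are asked while $c_r=c$. These consist of a set $\mathcal N$ of slots answered no, followed by at most one slot $k^\star$ answered yes. If there is no such slot, put $k^\star=Q+1$.

Let $\mu_k=e^{\eta f_k(\ell)}$, so that $\Pr[f_k<\nu_k]=e^{-\mu_k}$. Then $F_c=\pi\cdot\E\,Y$, where the expectation is over $G_{r,c}$ and
\[
\pi=\begin{cases}1-e^{-\mu_{k^\star}}&k^\star\le Q,\\ 1&k^\star=Q+1,\end{cases}
\qquad
Y=\mathbf 1\{G_{r,c}\le k^\star\}\exp\Big(-\sum_{k\in\mathcal N:\ k\ge G_{r,c}}\mu_k\Big).
\]
When $G_{r,c}=k^\star$ we have $Y=1$. Hence $\E\,Y\ge\zeta/(Q+1)$.

Use primes for the input $\ell'$, and let $\rho=e^{3\eta}$. Then $\mu_k/\rho\le\mu'_k\le\rho\mu_k$. Concavity of $1-e^{-x}$ gives $\pi'\ge\pi/\rho$. Also $Y'\ge Y^\rho$, so Jensen's inequality gives
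\[
\E\,Y'\ge(\E\,Y)^\rho\ge\E\,Y\cdot\Big(\frac{\zeta}{Q+1}\Big)^{\rho-1}.
\]
Since $3\eta\le1$, we have $\rho-1\le6\eta$. Therefore
\[
\log\frac{F_c}{F'_c}\le3\eta+6\eta\log\frac{Q+1}{\zeta}\le\frac\gamma B .
\]
Multiplying over the $B$ values of $c$ and averaging over the other gates proves $\gamma$-differential privacy. \qed

\end{document}
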